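# DEEP EXPLORATION WITH A LINEAR $Q^\star$ IS EXPONENTIAL ONLY IN THE DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Bellman test is valid as soon as the optimal Q-function is realizable, but guarantees for exploring with such tests use further structure, such as a linear MDP. We determine what best-policy identification costs without it. Consider a discounted MDP with effective horizon $H$, arbitrary stochastic dynamics and any finite number of actions, which the learner can restart from its initial distribution. Assume only that $Q^\star$ is linear in $d$ known bounded features, with a known bound on the parameter. We find an $\varepsilon$-optimal policy with probability $1-\delta$ from $2^{O(d)}H^3\varepsilon^{-2}\log(1/\delta)$ expected transitions, up to logarithmic factors. The running time has the same form, given a routine for greedy actions. For $H\ge2$, large $d$, and small $\varepsilon/H$ and $\delta$, we prove a lower bound of the same form, even with a generative model. The earlier upper bounds known to us are exponential in $H$ or have exponents of $H$ and $1/\varepsilon$ that grow with $d$. Our algorithm keeps a convex confidence set and plays challengers extrapolated beyond it. The method also gives the minimax rate, up to logarithms, for smooth nonlinear classes with a fixed number of parameters. For average-reward MDPs with a linear optimal Q-function and bounded value span, it gives $\sqrt T$ regret in fixed dimension on a single trajectory.

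## 1 INTRODUCTION

We consider best-policy identification when the learner's only knowledge of the environment is a class of functions containing $Q^\star$. This assumption, called realizability, is the natural one for a method that works in Q-function space. It says that the answer can be represented, and it imposes no separate model of the dynamics.

Anonymous (2027) treat exploration in this space as a sequential test. Their algorithm, TQS, samples a challenger to its current estimate and seeks transitions that refute it. The validity of their test needs only realizability. Its termination is proved for ergodic linear MDPs, where Bellman closure lets the learner fit the challenger's residual by regression. Their stopping rule also requires a nonconvex minimization, and they leave nonlinear classes open. We ask whether testing challengers can work under realizability alone, and at what cost.

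The cost cannot be polynomial in all parameters. With $d$ linear features and horizon $H$, it is at least $2^{\Omega(\min\{d,H\})}$ (Weisz et al., 2021; Wang et al., 2021). The known upper bounds are much larger. Evaluating the greedy policy of every point in a parameter net takes $(H/\varepsilon)^{O(d)}$ samples, and errors in value iteration can grow exponentially with $H$. To our knowledge it was open, even for constant $d$, whether the usual rate $H^3/\varepsilon^2$ survives the loss of Bellman closure.

We show that it does. For discount factors $\gamma\ge1/2$, large $d$, and small $\varepsilon/H$ and $\delta$, the minimax sample complexity with restarts is

$$2^{\Theta(d)}\,\frac{H^3}{\varepsilon^2}\,\log\frac1\delta,\qquad H=\frac1{1-\gamma},$$

up to logarithmic factors in $H$, $1/\varepsilon$ and the parameter norm. Bellman closure can therefore improve the worst-case dependence on dimension, but not the powers of horizon and accuracy.

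The proof rests on convexity. Run the greedy policy of a challenger $\vartheta$, and add up the action gaps that a parameter $\theta$ assigns to the actions played. This sum is convex in $\theta$. It is zero at $\vartheta$, and at the true parameter $\theta^\star$ its mean is the policy's suboptimality. If the policy is poor, the sum must keep growing along the line from $\vartheta$ through $\theta^\star$. A failed challenger thus refutes parameters on the *opposite side* of $\theta^\star$, through a convex constraint. We extrapolate challengers beyond the confidence set so that the refuted parameters lie deep inside it.

We make four contributions.

1. We give a convex score and a challenger rule (§3) that attain the upper bound above. They need only that the action gaps of $Q^\star$ are approximately those of a linear function (Theorem 2).
2. We prove the lower bound, using exponentially many actions. As $\gamma\to1$, the base of its exponential approaches $\sqrt2$, while our upper bound has base $16$ (Theorem 3).
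3. We find the minimax rate, up to logarithms, for nonlinear classes with a fixed number of parameters and a fixed order of smoothness in those parameters (Theorem 4).
4. For average-reward MDPs with linear action gaps and bounded value span, we obtain regret $2^{O(d)}\sqrt T$, up to span and logarithmic factors, without restarts or mixing (Theorem 5).

### 1.1 Related work

**Linear optimal value functions.** Polynomial sample complexity is known under additional structure. Examples are deterministic dynamics (Wen & Van Roy, 2017), linear MDPs (Jin et al., 2020), and linearity of both $Q^\star$ and $V^\star$ (Du et al., 2021). Bellman closure also suffices (Zanette et al., 2020; see arXiv:2612.08768 for computation). With a simulator, one can instead use a small core set (Shariff & Szepesvári, 2020), an action gap in finite horizon (Li et al., 2021), or coverability (Mhammedi et al., 2024).

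Without such conditions, Weisz et al. (2021) use $d^{O(H)}/\varepsilon^2$ simulator queries. Parameter nets and state aggregation (Dong et al., 2019) give $(H/\varepsilon)^{O(d)}$. Kane et al. (2022) establish computational hardness when $d$ grows. Our lower bound builds on the constructions of Weisz et al. (2021) and Wang et al. (2021), combined with the survival-probability construction of Azar et al. (2013).

**Testing and randomized value functions.** Eliminating candidates by their average Bellman error under a tested policy is due to Jiang et al. (2017), whose analysis requires low Bellman rank. The identity we test is the performance-difference identity (Kakade & Langford, 2002). Modelling only action gaps goes back to Murphy (2003) and Robins (2004). The convexity of one side of the Bellman equation underlies approximate linear programming (de Farias & Van Roy, 2004). Playing the greedy policy of a widely dispersed random parameter is familiar from Abeille & Lazaric (2017) and Osband et al. (2019).

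**Convex geometry.** Our search is a randomized cutting-plane method in the spirit of Bertsimas & Vempala (2004), except that it cannot choose which point is separated. Bubeck & Eldan (2016) exploit a related principle in convex bandits: a local discrepancy in a convex function forces discrepancies elsewhere. Our extrapolation resembles the mutation step of Storn & Price (1997). Lemma 6 adapts the difference-body argument of Rogers & Shephard (1957), and Lemma 7 is a standard consequence of Grünbaum (1960).

## 2 Formal setting

An MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, a transition kernel $P$, rewards in $[0,1]$ with mean $r$, an initial law $\nu_0$, and a discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. The optimal values satisfy

$$Q^\star=r+\gamma PV^\star,\qquad V^\star(s)=\max_aQ^\star(s,a).$$

Write $J(\pi)=\mathbb E_\pi\sum_{h\ge0}\gamma^hR_h$ with $S_0\sim\nu_0$, and $J^\star=\sup_\pi J(\pi)$. The action gap is $\Delta^\star(s,a)=V^\star(s)-Q^\star(s,a)$.

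The learner acts along trajectories and may restart from $\nu_0$. It cannot otherwise choose its state. Theorem 5 removes restarts in the average-reward setting.

**Definition 1 (PAC identification).** *An algorithm is $(\varepsilon,\delta)$-PAC on a family of MDPs if, on each member, it stops almost surely and with probability at least $1-\delta$ returns a policy of value at least $J^\star-\varepsilon$. We write $\tau$ for the number of transitions it uses.*

**Linear gaps.** The learner knows measurable features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$, and a radius $B\ge1$. Let $\Theta=\{\theta:\|\theta\|\le B\}$. For every $\theta\in\mathbb R^d$, let $\pi_\theta$ be greedy for $\phi^\top\theta$, with fixed tie-breaking, and set

$$\Delta_\theta(s,a)=\max_{a'}\phi(s,a')^\top\theta-\phi(s,a)^\top\theta .$$

**Assumption A.1.** *Some $\theta^\star\in\Theta$ satisfies $\sup_{s,a}|\Delta^\star(s,a)-\Delta_{\theta^\star}(s,a)|\le\zeta$.*

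This holds with $\zeta=0$ when $Q^\star=\phi^\top\theta^\star$. It also holds when $|Q^\star(s,a)-b(s)-\phi(s,a)^\top\theta^\star|\le\zeta/2$ for an arbitrary unknown function $b$.

**Further notation.** Norms are Euclidean, logarithms are natural, and $[N]=\{1,\dots,N\}$. A convex body is a compact convex set with nonempty interior. In complexity bounds, $c$ and $C$ are positive constants that depend only on their subscripts.

## 3 Convex testing in optimal Q-function space

### 3.1 Action gaps as evidence

For every policy $\pi$, the Bellman equation telescopes to

$$J^\star=J(\pi)+\mathbb E_\pi\sum_{h\ge0}\gamma^h\Delta^\star(S_h,A_h).\tag{1}$$

To test a challenger $\vartheta$, collect $n$ rollouts of $\pi_\vartheta$, each of length $L$, and form

$$\hat J=\frac1n\sum_{i=1}^n\sum_{h<L}\gamma^hR_h^i,\qquad G(\theta)=\frac1n\sum_{i=1}^n\sum_{h<L}\gamma^h\Delta_\theta(S_h^i,A_h^i).\tag{2}$$

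No conditional expectation is fitted. By (1), $\hat J+G(\theta^\star)$ should be close to $J^\star$.

The search uses only a few properties of (2). Fix a resolution $\eta\in(0,H]$. A **test** of $\vartheta$ returns a number $\hat J$, a width $w\ge\eta$, and a convex function $G$ on $\mathbb R^d$ such that

$$G(\vartheta)=0,\qquad 0\le G(\theta)\le2H\|\theta\|.\tag{3}$$

A test is **accurate** if $|\hat J+G(\theta^\star)-J^\star|\le w$. It is **successful** if $\hat J\ge J^\star-3dw$.

### 3.2 A convex score

Before round $k$, define the score and its sublevel sets by

$$U_k(\theta)=\max\Big\{0,\ \max_{i<k}\big(\hat J_i-w_i+G_i(\theta)\big)\Big\},\qquad \mathcal C_k(v)=\{\theta\in\Theta:U_k(\theta)\le v\},$$

with $U_1=0$. The score is convex and increases with $k$. By (3),

$$0\le U_k(0)\le U_k(\theta)\le U_k(0)+2H\|\theta\|.\tag{4}$$

While the tests are accurate, $U_k(\theta^\star)\le J^\star$. The sets

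$$\mathcal C_k^\star=\mathcal C_k(J^\star+\eta)$$

therefore form a decreasing sequence of convex confidence sets. The learner does not know $J^\star$, but it will suffice to guess the level on a geometric grid.

### 3.3 From a failed challenger to a cut

Suppose that $\theta^\star$ lies between the challenger $\vartheta$ and a point $g$, in the proportions

$$\theta^\star=\frac{2d+1}{(d+1)^2}\,\vartheta+\frac{d^2}{(d+1)^2}\,g.\tag{5}$$

Convexity and $G(\vartheta)=0$ give $G(g)\ge(1+2/d)G(\theta^\star)$. If the test is accurate and unsuccessful, then $G(\theta^\star)>(3d-1)w\ge2dw$. Hence

$$\hat J-w+G(g)\ \ge\ J^\star-2w+\frac2dG(\theta^\star)\ >\ J^\star+\eta.\tag{6}$$

The point $g$ is thus excluded from the next confidence set.

### 3.4 Extrapolated challengers

We need $g$ to fall deep inside the confidence set, although $\theta^\star$ is unknown and may be near the boundary. Algorithm 1 draws two points from the set and extrapolates along the line joining them. This places $g$ deep inside with probability $2^{-O(d)}$, whatever the shape of the set.

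**Algorithm 1: Search with extrapolated challengers**

**Input:** resolution $\eta\in(0,H]$, failure level $\xi\in(0,1)$, and a testing routine. Set

$$m=1+\Big\lceil2d\log\frac{2H}\eta\Big\rceil,\qquad N_{\rm cut}=e\,2^dd\log\frac{2BH}\eta,\qquad K=\Big\lceil e^3m\,8^d\Big(2N_{\rm cut}+8\log\frac1\xi\Big)\Big\rceil .$$

For $k=1,\dots,K$:

1. Draw $j$ uniformly from $\{0,\dots,m-1\}$ and put $v=U_k(0)+\eta(1+1/d)^j$.
2. Draw $X,X'$ independently and uniformly from $\mathcal C_k(v)$.
3. Test the challenger $\vartheta_k=X+d(X-X')$, obtaining $(\hat J_k,w_k,G_k)$.

**Return** the tested policy with the largest $\hat J_k$, together with that estimate.

By (4), each sampled set contains the ball of radius $\eta/(2H)$ about the origin. The algorithm is therefore well defined on every history. Challengers may lie outside $\Theta$.

## 4 Theory

**Theorem 2 (Identification from realizability alone).** *Let $0<\varepsilon\le H$, $0<\delta\le1/2$, and $\iota=\log(3dBH/\varepsilon)$. There is an algorithm that is $(\varepsilon,\delta)$-PAC on all MDPs satisfying Assumption A.1 with $\zeta\le\varepsilon/(60dH)$, and has*

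$$\mathbb E[\tau]\le C\,16^d\,d^5\,\iota^4\,\frac{H^3}{\varepsilon^2}\log\frac1\delta .$$

*It returns a stationary deterministic policy. In expectation it uses $2^{O(d)}\iota^{O(1)}H^3\varepsilon^{-2}\log(1/\delta)$ arithmetic operations and calls to a routine that maximizes $\phi(s,\cdot)^\top\theta$.*

The numbers of states and actions do not appear in these bounds. The theorem also holds for episodic MDPs of horizon $H$ with stage-dependent features and a single parameter $\theta^\star$.

The next result shows that only the base of the exponential and the logarithms can be improved.

**Theorem 3 (Lower bound).** *There are constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, $\gamma\ge1/2$, $\varepsilon\le cH$ and $\delta\le1/8$. There are features and a finite family of MDPs, each with $Q^\star=\phi^\top\theta^\star$ and $\|\theta^\star\|\le2H$, such that every $(\varepsilon,\delta)$-PAC algorithm has*

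$$\mathbb E[\tau]\ge c\,2^{cd}\,\frac{H^3}{\varepsilon^2}\log\frac1\delta$$

*on some member. This holds even if the algorithm can query any state-action pair. The MDPs have exponentially many actions.*

*For every $b\in(1,\sqrt2)$ there is $\gamma_b<1$ such that, for $\gamma\ge\gamma_b$, the factor $2^{cd}$ can be replaced by $b^d$. The constants $c$ and $d_0$ then depend on $b$.*

In Theorem 2, adding features does not change the powers of $H$ and $\varepsilon$. We can therefore treat nonlinear classes through local polynomial expansions. Call a known class $\{Q_u:u\in[0,1]^p\}$ **$(p,q,\Lambda)$-smooth** if each map $u\mapsto Q_u(s,a)$ has continuous partial derivatives of orders $0,\dots,q$, all bounded by $\Lambda$. Only measurability is required in $(s,a)$.

**Theorem 4 (Smooth nonlinear classes).** *Fix integers $p,q\ge1$. Let $\Lambda\ge H$, $0<\varepsilon\le H$ and $0<\delta\le1/8$, and put*

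$$\Psi=\Big(\frac{\Lambda H}{\varepsilon}\Big)^{p/q}\frac{H^3}{\varepsilon^2}\log\frac1\delta .$$

*For every $(p,q,\Lambda)$-smooth class, some algorithm is $(\varepsilon,\delta)$-PAC on all MDPs whose $Q^\star$ is in the class, with*

$$\mathbb E[\tau]\le C_{p,q}\,\Psi\log^4(3\Lambda H/\varepsilon).$$

*Conversely, suppose $\gamma\ge1/2$, $\varepsilon\le cH$ and $\Lambda\ge C_{p,q}H$. Then for some such class, every $(\varepsilon,\delta)$-PAC algorithm has worst-case $\mathbb E[\tau]\ge c_{p,q}\Psi$.*

For example, a fixed tanh network with bounded inputs and weights is smooth to every order. If it realizes $Q^\star$, the exponent of $1/\varepsilon$ can be made arbitrarily close to $2$. The constant $C_{p,q}$ grows very rapidly, so this is a statement about rates.

Finally, consider average reward. Here $H\ge1$ denotes a known bound on the value span. Assume that a number $J^\star\in[0,1]$ and a bounded measurable $Q^\star$ satisfy

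$$J^\star+Q^\star=r+PV^\star,\qquad V^\star=\max_aQ^\star(\cdot,a)\in[0,H].\tag{7}$$

**Theorem 5 (A single trajectory).** *Suppose (7) holds and $\Delta^\star=V^\star-Q^\star$ satisfies Assumption A.1 with $\zeta=0$. Given $T$ and $\delta\in(0,1)$, an algorithm without restarts guarantees, with probability at least $1-\delta$,*

$$TJ^\star-\sum_{t=1}^TR_t\le C\,16^dd^3H\sqrt T\,\log^{5/2}(3BT/\delta).$$

Appendix A analyzes the search. Appendix B proves the upper bounds, and Appendix C proves the lower bounds.

## 5 Discussion and Perspectives

Testing in Q-function space attains the optimal powers of horizon and accuracy without Bellman closure. It can do so with a convex confidence set, provided the challengers are allowed to leave that set. Our guarantees are worst-case. They do not recover the instance-dependent rate of TQS, and for linear MDPs methods polynomial in $d$ remain preferable.

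Two questions remain open. The first is the exact base of the exponential as $\gamma\to1$, which lies between $\sqrt2$ and $16$. Appendix C.2 turns any set whose angles are bounded away from $\pi/2$ from below into a hard MDP family. Proving a base below $2$ would therefore answer a geometric question of Kupavskii & Zakharov (2020). The second concerns episodic MDPs with a separate $d$-dimensional parameter at each stage. Theorem 2 treats them as having dimension $dH$, and we do not know whether $2^{O(d)}\operatorname{poly}(H/\varepsilon)$ samples suffice.

## A Extrapolation and volume contraction

### A.1 Two geometric lemmas

For a convex body $\mathcal C\subset\mathbb R^d$ with centroid $z$, define $\operatorname{core}(\mathcal C)=(z+\mathcal C)/2$.

**Lemma 6 (Reaching the core).** *Let $\theta^\star\in\mathcal C$, let $X,X'$ be independent and uniform on $\mathcal C$, and put $\vartheta=X+d(X-X')$. With probability at least $8^{-d}/e$, equation (5) holds for some $g\in\operatorname{core}(\mathcal C)$.*

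*Proof.* Put $a=d/(2d+1)$. On $\mathcal C\times\operatorname{core}(\mathcal C)$, consider the affine map $(y,g)\mapsto(x,x')$ given by

$$x=(1-a)\theta^\star+ay,\qquad x'=ag+(1-a)y.$$

Its image lies in $\mathcal C\times\mathcal C$ by convexity. The map is injective, with Jacobian

$$a^{2d}=4^{-d}\Big(1+\frac1{2d}\Big)^{-2d}\ge\frac{4^{-d}}e .$$

The core has volume $2^{-d}\operatorname{vol}(\mathcal C)$. Hence $(X,X')$ falls in the image with probability at least $8^{-d}/e$.

Since $(d+1)a=d(1-a)$, the point $y$ cancels in the extrapolation:

$$(d+1)x-dx'=\frac{(d+1)^2\theta^\star-d^2g}{2d+1}.$$

Rearranging gives (5). □

**Lemma 7 (Cutting the core).** *If a closed convex set $\mathcal C'\subset\mathcal C$ misses a point $g\in\operatorname{core}(\mathcal C)$, then*

$$\operatorname{vol}(\mathcal C')\le(1-2^{-d}/e)\operatorname{vol}(\mathcal C).$$

*Proof.* Write $g=(z+y)/2$ with $y\in\mathcal C$. The body $(y+\mathcal C)/2$ lies in $\mathcal C$, has centroid $g$, and has volume $2^{-d}\operatorname{vol}(\mathcal C)$. Some closed half-space contains $g$ and is disjoint from $\mathcal C'$. Grünbaum's inequality states that a closed half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume. Apply it to $(y+\mathcal C)/2$. □

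### A.2 Progress of the search

**Proposition 8 (A successful test).** *Fix $\theta^\star\in\Theta$ and $J^\star\in[0,H]$. Run Algorithm 1 with any testing routine as in §3.1, possibly depending on the past. The probability that all $K$ tests are accurate and none is successful is at most $\xi$.*

*Proof.* Call round $k$ *aimed* if (5) holds for $\vartheta_k$ and some $g\in\operatorname{core}(\mathcal C_k^\star)$.

Condition on a history before round $k$ in which all tests are accurate. Then $0\le U_k(0)\le U_k(\theta^\star)\le J^\star$. Consequently $\mathcal C_k^\star$ contains $\theta^\star$ and, by (4), the ball of radius $\eta/(2H)$ about the origin.

The number $D=J^\star+\eta-U_k(0)$ lies in $[\eta,2H]$. Since $\log(1+1/d)\ge1/(2d)$, some $j\in\{0,\dots,m-1\}$ satisfies

$$D\le\eta(1+1/d)^j\le(1+1/d)D.$$

Let $v$ be the corresponding level. For $\theta\in\mathcal C_k(v)$, convexity gives

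$$U_k\Big(\frac{\theta}{1+1/d}\Big)\le U_k(0)+\frac{v-U_k(0)}{1+1/d}\le J^\star+\eta .$$

Therefore $\mathcal C_k^\star\subset\mathcal C_k(v)\subset(1+1/d)\,\mathcal C_k^\star$. Given this $j$, both $X$ and $X'$ lie in $\mathcal C_k^\star$ with probability at least $e^{-2}$. Conditionally on that event they are independent and uniform there. By Lemma 6, the round is aimed with probability at least

$$\rho=\frac{8^{-d}}{e^3m}.$$

Set $Z_k=1$ if an earlier test was inaccurate or round $k$ is aimed, and $Z_k=0$ otherwise. Given any past, $Z_k=1$ has probability at least $\rho$. Thus $\sum_kZ_k$ stochastically dominates a binomial variable with parameters $K$ and $\rho$. Since $K\rho\ge2N_{\rm cut}+8\log(1/\xi)$, the Chernoff bound yields

$$\mathbb P\Big(\sum_kZ_k\le N_{\rm cut}\Big)\le e^{-K\rho/8}\le\xi.\tag{8}$$

Now suppose that all tests are accurate and none is successful. Then $\sum_kZ_k$ counts the aimed rounds. By (6) and Lemma 7, each aimed round multiplies the volume of $\mathcal C_k^\star$ by at most $1-2^{-d}/e$. Other rounds do not increase it. The first set is $\Theta$, and $\mathcal C_{K+1}^\star$ still contains a ball of radius $\eta/(2H)$. Hence

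$$\frac{2^{-d}}e\sum_kZ_k\le d\log\frac{2BH}\eta ,$$

which is the event in (8). □

## B Sample complexity and regret

### B.1 Calibration of rollout tests

The discounted sum of gaps along one rollout can be of order $H^2$. Its fluctuations, however, are only of order $H$.

**Lemma 9 (Concentration).** *For a fixed policy, let $W=\sum_{h<L}\gamma^h(R_h+\Delta^\star(S_h,A_h))$. Then $|\mathbb EW-J^\star|\le\gamma^LH$. The mean $\bar W$ of $n$ independent copies satisfies*

$$\mathbb P(|\bar W-\mathbb EW|\ge t)\le2e^{-nt^2/(42H^2)},\qquad 0<t\le H.$$

*Proof.* Let $D_h\in[0,2H]$ be the $h$th summand, and put $W_h=\sum_{h\le i<L}D_i$. Let $\mathcal F_h$ be the history up to the observation of $S_h$. The Bellman equation gives

$$\mathbb E[D_h\mid\mathcal F_h]=\mathbb E[\gamma^hV^\star(S_h)-\gamma^{h+1}V^\star(S_{h+1})\mid\mathcal F_h].$$

Telescoping proves the claim about $\mathbb EW$ and shows that $\mathbb E[W_h\mid\mathcal F_h]\le H$. Since $D_h$ is $\mathcal F_{h+1}$-measurable, we also have $\mathbb E[W_h\mid\mathcal F_{h+1}]\le3H$.

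For an integer $j\ge2$, summing $W_i^j-W_{i+1}^j\le jD_iW_i^{j-1}$ gives

$$W_h^j\le j\sum_{h\le i<L}D_iW_i^{j-1}.$$

Condition the $i$th term on $\mathcal F_{i+1}$ and use induction on $j$. This yields $\mathbb E[W_h^j\mid\mathcal F_{h+1}]\le j!(3H)^j$ for every $h$.

Bernstein's inequality (Boucheron et al., 2013, §2.8) bounds the required probability by $2\exp(-nt^2/(4a^2+2at))$ whenever $\mathbb E|W|^j\le j!a^j$ for all $j\ge2$. Take $a=3H$. □

### B.2 Proof of Theorem 2

**One run.** Use Algorithm 1 with the tests (2) and the parameters

$$w=\eta=\frac{\varepsilon}{20d},\qquad \xi=\frac1{20},\qquad L=\Big\lceil H\log\frac{3H}\eta\Big\rceil,\qquad n=\Big\lceil\frac{378H^2}{\eta^2}\log(80K)\Big\rceil .$$

The function $G$ is convex and satisfies (3), because $\Delta_\theta$ is convex in $\theta$, lies in $[0,2\|\theta\|]$, and vanishes on the actions of $\pi_\theta$.

The truncation error $\gamma^LH$ and the approximation error $H\zeta$ are each at most $\eta/3$. Conditionally on each challenger, apply Lemma 9 with $t=\eta/3$, and apply Hoeffding's inequality to the returns. A union bound shows that, with probability at least $19/20$, every test is accurate and

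$$|\hat J_k-J(\pi_{\vartheta_k})|\le\eta\qquad\text{for all }k.\tag{9}$$

By Proposition 8, outside a further event of probability $1/20$ some test is successful. The returned pair $(\hat\pi,\hat J)$ then has $\hat J\ge J^\star-3d\eta$. Together with (9), this gives

$$J(\hat\pi)\ge J^\star-\varepsilon/5,\qquad|\hat J-J^\star|\le\varepsilon/5.\tag{10}$$

Call a run *good* if (10) holds. Since $K=O(16^dd^2\iota^2)$, a run uses

$$KnL=O(16^dd^5\iota^4H^3/\varepsilon^2)$$

transitions.

**Computation.** Membership in $\mathcal C_k(v)$ can be checked with at most $KnL$ action maximizations. We use the following sampling theorem (Dyer et al., 1991; Lovász & Vempala, 2007). Given a membership oracle for a convex body between known concentric balls of radii $r_0$ and $r_1$, one can sample within total variation $\alpha$ of uniform using $\operatorname{poly}(d,\log(r_1/r_0),1/\alpha)$ operations and oracle calls.

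Take $r_0=\eta/(2H)$, $r_1=B$ and $\alpha=1/(40K)$. The $2K$ approximate draws change the law of a run by at most $1/20$ in total variation. A run is thus good with probability at least $3/4$, and it costs $2^{O(d)}\iota^{O(1)}H^3/\varepsilon^2$ operations.

**Confidence amplification.** Perform $N=\lceil8\log(2/\delta)\rceil$ independent runs, and let $\tilde J$ be the median of their estimates. By Hoeffding's inequality, more than half are good with probability at least $1-\delta/2$. In that case $|\tilde J-J^\star|\le\varepsilon/5$.

Evaluate the returned policies in order with fresh rollouts, each to accuracy $\varepsilon/5$ and failure probability $\delta/(2N)$. Return the first whose estimate is at least $\tilde J-3\varepsilon/5$. If there is none, return any of them.

With probability at least $1-\delta$, most runs are good and all evaluations are accurate. On this event the policy of any good run is accepted when evaluated, and any accepted policy has value at least $J^\star-\varepsilon$. The number of evaluations is then at most the index of the first good run. Its overall expectation is therefore at most $4/3+N\delta=O(1)$. Each evaluation costs $O(H^3\varepsilon^{-2}\iota\log(1/\delta))$ transitions. Adding the cost of the $N$ runs proves the theorem. □

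For episodic MDPs, include the stage in the state and use the same proof with $\gamma=1$ and $L=H$. There is no truncation error, since the terminal value is zero.

### B.3 Proof of the upper bound in Theorem 4

Let $d=\binom{p+q-1}{p}$, the number of multi-indices $\alpha$ with $|\alpha|<q$. Partition $[0,1]^p$ into $O_{p,q}((\Lambda H/\varepsilon)^{p/q})$ cubes of side $\ell$, where

$$\Lambda(p\ell)^q\le\frac{\varepsilon}{120dH}.$$

For a cube with center $u_0$, define the features

$$\phi_\alpha(s,a)=\frac{\partial^\alpha Q_{u_0}(s,a)}{\Lambda\sqrt d},\qquad|\alpha|<q.$$

They have norm at most one. Suppose $Q^\star=Q_{u^\star}$ with $u^\star$ in this cube, and put $\theta^\star_\alpha=\Lambda\sqrt d\,(u^\star-u_0)^\alpha/\alpha!$. Then $\|\theta^\star\|\le\Lambda d$, and Taylor's theorem gives $|Q^\star-\phi^\top\theta^\star|\le\varepsilon/(120dH)$. Assumption A.1 holds for this cube with $B=\Lambda d$ and $\zeta=\varepsilon/(60dH)$.

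Perform one run from B.2 for every cube, and return the pair with the largest estimate overall. In the formula for $n$, multiply the argument of the logarithm by the number of cubes. With probability at least $19/20$, the tests for the correct cube are accurate and (9) holds for all cubes, since (9) does not use realizability. Proposition 8, applied to the correct cube, now gives (10) with probability at least $3/4$. Amplify as in B.2. □

### B.4 Proof of Theorem 5

Put $\ell=\log(3T/\delta)$ and $w(n)=3H\sqrt{\ell/n}$. By (7),

$$R_t+\Delta^\star(S_t,A_t)-J^\star=V^\star(S_t)-V^\star(S_{t+1})+M_t,$$

where $M_t=R_t+V^\star(S_{t+1})-(r+PV^\star)(S_t,A_t)$. This is a martingale difference whose conditional range has length at most $2H$. By Azuma–Hoeffding and a union bound, with probability at least $1-\delta/2$ every interval $I\subset[T]$ satisfies

$$\Big|\frac1{|I|}\sum_{t\in I}\big(R_t+\Delta^\star(S_t,A_t)\big)-J^\star\Big|\le w(|I|).\tag{11}$$

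A test now follows $\pi_\vartheta$ from the current state. After $n$ steps, $\hat J$ and $G(\theta)$ are the averages of $R_t$ and $\Delta_\theta(S_t,A_t)$ over those steps, and the width is $w(n)$.

Proceed in phases $j=0,1,\dots$ with $4^j\le4T$, acting arbitrarily if they all finish before time $T$. Each phase is a fresh run of Algorithm 1 with $\eta=H/\sqrt T$ and $\xi=\delta/(4T)$. Let $b_0=-\infty$, and let $b_j$ be the largest value of $\hat J-w$ in phase $j-1$. A test in phase $j$ ends at the first $n$ for which

$$\hat J<b_j-3d\,w(n)\qquad\text{or}\qquad n=4^j.$$

All widths are at least $\eta$, and there are at most $2T$ phases. Combine (11) with Proposition 8, continuing the interaction beyond $T$ for the analysis. With probability at least $1-\delta$, every phase completed by time $T$ has only accurate tests and contains a successful one. We work on this event.

Accuracy implies $b_j\le J^\star$. A successful test cannot satisfy the first stopping condition, so it lasts $4^j$ steps. Completion of phase $j$ therefore implies

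$$4^j\le T,\qquad b_{j+1}\ge J^\star-4d\,w(4^j).$$

In particular, the phases are not exhausted before time $T$.

Consider a test in phase $j+1$ that lasts $n\ge2$ steps, possibly because time runs out. It did not stop after $n-1$ steps, so its regret is at most

$$1+(n-1)\big(4d\,w(4^j)+3d\,w(n-1)\big)\le67\,dH\sqrt\ell\,2^j .$$

A one-step test has regret at most one. Summing over the $K$ tests of each phase, and over $2^j\le\sqrt T$, bounds the regret by $K+134KdH\sqrt{T\ell}$. Finally, $K=O(16^dd^2\log^2(3BT/\delta))$. □

## C Lower bounds

### C.1 From point configurations to MDPs

Fix $\gamma\ge1/2$ and $\kappa\in(0,1]$. Call points $\theta_1,\dots,\theta_N$ in the unit ball of $\mathbb R^D$ **$\kappa$-hidden** if there are a nonempty subset $\mathcal X$ of that ball and a map $o:\mathcal X\to[N]$ with the following property. For every $x\in\mathcal X$ and $k\ne o(x)$, some $y(x,k)\in\mathcal X$ satisfies

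$$\big(\gamma^2y(x,k)-x\big)^\top(\theta_k-\theta_i)\ge\kappa\qquad\text{for all }i\ne k.\tag{12}$$

**Proposition 10 (A hard family).** *Suppose $N\ge16$ points in $\mathbb R^D$ are $\kappa$-hidden, $\varepsilon\le\kappa H/400$ and $\delta\le1/8$. There are MDPs $M_0,\dots,M_N$ with $N$ actions whose optimal Q-functions are linear in common features of dimension $D+2$, with parameter norms at most $2H$. Every $(\varepsilon,\delta)$-PAC algorithm for this family, even with a generative model, has*

$$\mathbb E_{M_0}[\tau]\ge c\,\kappa^2N\,\frac{H^3}{\varepsilon^2}\log\frac1\delta .$$

*Proof.* Put

$$\beta=\frac{4\varepsilon}{\kappa H}\le\frac1{100},\qquad v=\frac1{2(1-\gamma^2)}\in\Big[\frac H4,\frac H3\Big].$$

**Construction.** Fix an initial state $x_0\in\mathcal X$. The states are the countably many points obtained from $x_0$ by iterating $y$, together with an absorbing zero-reward state $\bot$. The actions are $[N]$. At state $x$, action $o(x)$ duplicates another action and is identified with it, so we consider only $k\ne o(x)$.

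For such a pair, write $y=y(x,k)$ and $f(x,k)=(x/\gamma^2-y)^\top\theta_k$. Then $|f|\le5$. The reward is deterministic and equals $1/2+\beta f(x,k)$. The next state is $y$ with a survival probability $\sigma$, and $\bot$ otherwise. In $M_0$, take $\sigma=\gamma$ everywhere.

For $i\in[N]$, put $Q_i(\bot,\cdot)=0$ and

$$Q_i(x,k)=v+\beta f(x,k)+\beta y^\top\theta_i,\qquad\bar V_i(x)=v+\frac\beta{\gamma^2}x^\top\theta_i.\tag{13}$$

Let $V_i=\max_kQ_i(\cdot,k)$. Direct subtraction gives

$$\bar V_i(x)-Q_i(x,k)=\frac\beta{\gamma^2}(\gamma^2y-x)^\top(\theta_k-\theta_i).$$

This is zero for $k=i$, and by (12) it lies in $[\beta\kappa,10\beta]$ for $k\ne i$. Thus, if $o(x)\ne i$, then $V_i(x)=\bar V_i(x)$ and every action other than $i$ has gap at least $\beta\kappa$. In all cases,

$$0\le\bar V_i(x)-V_i(x)\le10\beta,\qquad V_i(x)\ge v-6\beta\ge H/5.$$

In $M_i$, take $\sigma=\gamma\bar V_i(y)/V_i(y)$. This differs from $\gamma$ only when $o(y)=i$, and

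$$\gamma\le\sigma\le\gamma+\frac{50\beta}H\le1-\frac1{2H}.\tag{14}$$

**Realizability.** Since $1/2+\gamma^2v=v$, we have

$$r(x,k)+\gamma\sigma V_i(y)=r(x,k)+\gamma^2\bar V_i(y)=Q_i(x,k).$$

Hence $Q_i$ is the optimal Q-function of $M_i$. Let $Q_0$ be that of $M_0$. Set $\phi(\bot,\cdot)=0$ and

$$\phi(x,k)=\frac1{\sqrt3}\Big(y,\ \frac{v+\beta f(x,k)}H,\ \frac{Q_0(x,k)}H\Big).$$

These features have norm at most one. The parameter $\sqrt3(\beta\theta_i,H,0)$ realizes $Q_i$, and $\sqrt3(0,0,H)$ realizes $Q_0$. Both have norm at most $2H$.

**A policy is near-optimal in at most four alternatives.** Fix any policy $\pi$, possibly randomized and history-dependent. Define

$$n_i=\mathbb E^\pi_{M_0}\sum_{h\ge0}\gamma^h\,\mathbf 1\{S_h\ne\bot,\ i\in\{A_h,o(S_h)\}\}.$$

The expected discounted time outside $\bot$ in $M_0$ is $1/(1-\gamma^2)=2v$. Therefore $\sum_in_i\le4v$, and at most four indices have $n_i\ge v$.

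By (14), every history avoiding $\bot$ is at least as likely in $M_i$ as in $M_0$. For any index with $n_i<v$, identity (1) gives

$$J^\star_{M_i}-J_{M_i}(\pi)\ge\beta\kappa(2v-n_i)>\beta\kappa H/4=\varepsilon.$$

**Change of measure.** Let $E_i$ be the event that the algorithm returns a policy that is $\varepsilon$-optimal for $M_i$. We have shown that $\sum_i\mathbb P_{M_0}(E_i)\le4$. Hence $\mathbb P_{M_0}(E_i)\le1/2$ for at least $N-8\ge N/2$ indices, while $\mathbb P_{M_i}(E_i)\ge1-\delta$.

Let $\tau_i$ count the queries with $o(y(x,k))=i$. Only these have different laws in $M_0$ and $M_i$. By (14), each has Kullback–Leibler divergence at most

$$\frac{(\sigma-\gamma)^2}{\sigma(1-\sigma)}\le\frac{10^4\beta^2}H .$$

By the chain rule and data processing, the expected total divergence is at least the binary divergence between the two probabilities of $E_i$ (Kaufmann et al., 2016, Lemma 1). For each of the indices above, this gives

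$$\frac{10^4\beta^2}H\,\mathbb E_{M_0}[\tau_i]\ge\frac12\log\frac1{4\delta}\ge\frac16\log\frac1\delta .$$

Sum over these indices, use $\sum_i\tau_i\le\tau$, and substitute the value of $\beta$. □

### C.2 Proof of Theorem 3

Take $D=d-2$. It suffices to construct large hidden configurations.

**Nearly orthogonal points.** By Hoeffding's inequality and a union bound over normalized random sign vectors, there are $N=\lfloor e^{D/1296}\rfloor$ unit vectors with pairwise inner products in $[-1/18,1/18]$. Take $\mathcal X=\{\theta_1,\dots,\theta_N\}$, $o(\theta_j)=j$ and $y(\theta_j,k)=\theta_k$. For $k\ne j$ and $i\ne k$,

$$(\gamma^2\theta_k-\theta_j)^\top(\theta_k-\theta_i)\ge\frac14\cdot\frac{17}{18}-\frac2{18}=\frac18.\tag{15}$$

Proposition 10 gives the first claim.

**Acute sets.** Kupavskii & Zakharov (2020) prove the following. For every $b<\sqrt2$ there is $\psi<\pi/2$ such that, for all large $D$, some set of at least $b^D$ points in $\mathbb R^D$ determines only angles at most $\psi$.

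Scale such a set to have diameter one, and translate it to contain the origin. Every angle in it is at least $\pi-2\psi$. By the law of sines, any two sides of a triangle have ratio at least $\sin2\psi$. Any pair of points is linked to a diametral pair through at most two triangles, so all distances are at least $\sin^22\psi$.

Put $a=\frac12\cos\psi$ and $\gamma_b=(1+a^2)^{-1/4}$. Let $\mathcal X$ be the unit ball, and let $o(x)$ maximize $x^\top\theta_j$ over $j$. For $k\ne o(x)$, let $z$ be the unit vector pointing from $\theta_{o(x)}$ to $\theta_k$. Then $x^\top z\le0$, and the bound on angles at $\theta_k$ gives

$$z^\top(\theta_k-\theta_i)\ge2a\|\theta_k-\theta_i\|\qquad(i\ne k).$$

Define

$$y(x,k)=\frac{x+az}{\gamma^2(1+a^2)}.$$

Since $\|x+az\|^2\le1+a^2$, this point lies in $\mathcal X$ when $\gamma\ge\gamma_b$. Moreover,

$$(\gamma^2y-x)^\top(\theta_k-\theta_i)=\frac a{1+a^2}(z-ax)^\top(\theta_k-\theta_i)\ge\frac{a^2\sin^22\psi}{1+a^2}.$$

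Thus (12) holds with a margin depending only on $b$, and Proposition 10 gives the second claim. □

### C.3 Proof of the lower bound in Theorem 4

By (15), the standard basis of $\mathbb R^N$ is $(1/8)$-hidden for every $N$. We embed the resulting MDPs, for which $\beta=32\varepsilon/H$, in a smooth class.

Fix a smooth function supported in the open unit cube of $\mathbb R^p$ and equal to one at its center. Let $A=A_{p,q}$ bound its derivatives of orders $0,\dots,q$. Place a rescaled copy $\chi_0$ in $[1/2,1]^p$.

Let $n$ be the largest integer with $A\beta(2n)^q\le\Lambda/2$. Split $[0,1/2]^p$ into $N=n^p$ equal cubes, and place a rescaled copy $\chi_i$ in the $i$th cube. If $\Lambda\ge C_{p,q}H$ with a sufficiently large constant, then

$$N\ge16,\qquad N\ge c_{p,q}(\Lambda H/\varepsilon)^{p/q}.$$

With the notation of (13), set $\widetilde Q_u(\bot,\cdot)=0$ and

$$\widetilde Q_u(x,k)=(1-\chi_0(u))\big(v+\beta f(x,k)\big)+\chi_0(u)\,Q_0(x,k)+\beta\chi_k(u).$$

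Here $y(x,k)^\top\theta_i=\mathbf 1\{k=i\}$. So at the center of the $i$th bump, $\widetilde Q_u$ equals $Q_i$, for each $i=0,\dots,N$. Its derivatives of orders $0,\dots,q$ are bounded by $H+2^qAH+\Lambda/2\le\Lambda$. The class is therefore $(p,q,\Lambda)$-smooth and realizes every member of the family. Proposition 10 gives $\mathbb E_{M_0}[\tau]\ge c_{p,q}\Psi$. □
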